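\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\newcommand{\always}{\Box}
\newcommand{\eventu}{\Diamond}
\newcommand{\Next}{\bigcirc}
\newcommand{\until}{\mathrel{\mathcal{U}}}
\newcommand{\release}{\mathrel{\mathcal{R}}}
\newcommand{\ralways}{{\boxdot}}
\newcommand{\reventu}{\dot{\Diamond}}
\newcommand{\rnext}{{\odot}}
\newcommand{\runtil}{\mathrel{\dot{\mathcal{U}}}}
\newcommand{\rrelease}{\mathrel{\dot{\mathcal{R}}}}
\newcommand{\rimplies}{\Rrightarrow}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\AP}{\mathcal{P}}
\newcommand{\card}{\mathrm{card}}
\newcommand{\two}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
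\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\begin{document}

\title[Three releases are enough]{Three releases are enough:\\ what robust linear temporal logic can express}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Robust linear temporal logic (rLTL) assigns one of five truth values to each execution, and each of the four bits of this value is an LTL property. In this paper we ask which four LTL properties can occur together. We show that a five-valued specification with LTL-definable bits can be written in rLTL if and only if no periodic word has value $0001$ and no eventually constant word has value $0011$. As a consequence, every rLTL formula has an equivalent in the efficient fragment of Anevlavis, Philippe, Neider, and Tabuada, with linearly many distinct subformulae, no implication, and at most three distinct always or release subformulae. Three is optimal, and we determine the exact minimum for every formula. We also characterize, by pumping laws, the specifications expressible by implication-free formulae in negation normal form, and those expressible by conjunctions of robust implications between such formulae. Both classes are PSPACE-complete to recognize.
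\end{abstract}

\maketitle

\section{Introduction}
A reactive system will eventually meet an environment that its designer did not anticipate, and it then matters how badly the specification is violated. Robust Linear Temporal Logic (rLTL), introduced by Tabuada and Neider~\cite{TN}, grades executions on the scale:
\[
0000\prec 0001\prec 0011\prec 0111\prec 1111 .
\]
For the robust invariant $\ralways p$, the four bits are the truth values of the LTL formulae $\always p$, $\eventu\always p$, $\always\eventu p$, and $\eventu p$. In the same way, every rLTL formula determines a chain of four successively weaker LTL properties.

Anevlavis, Philippe, Neider, and Tabuada~\cite{APNT} verify a formula $\varphi$ by model-checking these properties one at a time. They trace the cost of doing so to two sources. The first is that implication and negation \emph{couple} the bits, and they propose an efficient fragment in which implication is restricted. The second is the number $\kappa(\varphi)$ of distinct always and release subformulae, which enters the bound $\mathcal O\big(2^{|\varphi|-\kappa(\varphi)}3^{\kappa(\varphi)}\big)$ that they report for this fragment. The reach of the fragment is assessed by inspecting repositories of formulae.

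All of this starts from a formula. Suppose instead that the designer starts from the grading, by writing down a requirement and three acceptable degradations of it. Is there an rLTL formula that grades executions in this way? If so, how much coupling, and how large a value of $\kappa$, does it need? We answer these questions as follows.

\begin{enumerate}
\item A chain of four LTL properties comes from an rLTL formula exactly when no periodic word has value $0001$ and no eventually constant word has value $0011$ (Theorem~\ref{thm:main}).
\item The efficient fragment is as expressive as full rLTL. Every $\varphi$ is equivalent to an implication-free formula with $\kappa\le3$ and $\mathcal O(|\varphi|)$ distinct subformulae (Corollary~\ref{cor:linear}). We find the least possible $\kappa$ for every formula, and it can equal $3$ (Theorem~\ref{thm:kappa}).
\item Call a formula \emph{uncoupled} if it has no implication and negates only atomic propositions. An rLTL formula is equivalent to an uncoupled one exactly when it obeys four pumping laws (Theorem~\ref{thm:uncoupled}). Among uncoupled formulae, each increase of $\kappa$ adds expressive power (Proposition~\ref{prop:strict}).
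\item Call a robust implication between uncoupled formulae a \emph{contract}. An rLTL formula is equivalent to a conjunction of contracts exactly when its last bit is a Boolean combination of LTL co-safety properties and its two middle bits are Boolean combinations of co-safety and prefix-independent LTL properties (Theorem~\ref{thm:contracts}).
\end{enumerate}
All these criteria can be checked in polynomial space (Theorem~\ref{thm:pspace}).

\subsection{One bit at a time}
Earlier comparisons of rLTL with LTL treat the bits separately. Each bit is an LTL property, and each LTL property is the first bit of some formula. It is in this sense that the two logics are called equally expressive in~\cite{TN} and~\cite[Lemma~4.1]{APNT}. Comparisons of the same kind exist for robust dynamic, branching-time, and probabilistic logics~\cite{NWZ,NNRZ,Zim}. They do not determine which bits can occur together.

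The work closest to ours is that of Mascle et al.~\cite{MNS}, who prove that an rLTL monitor never issues the definite verdicts $0001$ and $0011$, and issues $0111$ only in the presence of release. The obstructions on periodic and eventually constant words go back to their argument. Our contribution in Theorem~\ref{thm:main} is the converse: there are no other obstructions. Two statements of~\cite{APNT} are also direct precursors. Proposition~6.2 there shows that intermediate values require $\kappa\ge1$, and Proposition~6.3 removes an implication whose antecedent has $\kappa=0$. We compute the exact minimum of $\kappa$ and remove all implications.

Our tools come from the algebraic theory of infinite words~\cite{DG,PP}. The laws that concern only the last bit are forms of the classical criteria of Landweber~\cite{Lan} and of Staiger and Wagner~\cite{SW}. We also use the observation that $\always\chi$ and $\eventu\always\chi$ agree from some position on, which is familiar from the translation of LTL to automata~\cite{EKS}. The task specific to rLTL is to make one formula produce all four prescribed bits.

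\subsection{Beyond expressiveness}
Our results concern what can be specified. The normal form with $\kappa\le3$ multiplies the length by a constant, so it does not improve the known bounds on automata, and our proofs do not use those bounds. We claim no size bound for the uncoupled formulae and contracts that we construct.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} reviews rLTL and the facts about LTL that we need. Section~\ref{sec:full} characterizes full rLTL, and Section~\ref{sec:kappa} computes the least value of $\kappa$. Uncoupled formulae and contracts are treated in Section~\ref{sec:fragments}, and decision procedures in Section~\ref{sec:decide}. Section~\ref{sec:cases} applies the results to specifications from~\cite{APNT}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
Let $\AP$ be a nonempty finite set of atomic propositions and $\Sigma=2^{\AP}$. The suffix of $\sigma\in\Sigma^\omega$ starting at position $i\ge 0$ is $\sigma_{i..}$. For $u\in\Sigma^*$, $v\in\Sigma^+$, and $a\in\Sigma$, we call $v^\omega$ \emph{periodic}, $uv^\omega$ \emph{ultimately periodic}, and $ua^\omega$ \emph{eventually constant}. A property \emph{recurs} in $\sigma$ if $\sigma_{i..}$ has it for infinitely many $i$.

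A language $L\subseteq\Sigma^\omega$ is \emph{definable} if it is the set of models of an LTL formula. It is \emph{open}, or co-safety, if $L=K\Sigma^\omega$ for some $K\subseteq\Sigma^*$. It is \emph{prefix-independent} if $\sigma\in L\Leftrightarrow\sigma_{1..}\in L$ for all $\sigma$.

\subsection{Review of rLTL}
Formulae of rLTL are built from $\AP$ with $\neg$, $\land$, $\lor$, $\rimplies$, and the dotted temporal operators $\rnext$, $\reventu$, $\ralways$, $\runtil$, $\rrelease$. We abbreviate $p\lor\neg p$ by $\true$ and $p\land\neg p$ by $\false$. As in~\cite{APNT}, the length $|\varphi|$ is the number of \emph{distinct} subformulae of $\varphi$.

We identify a truth value with its number of ones, so that $0000,\dots,1111$ become $0,\dots,4$, and write $\varphi(\sigma)$ for the value of $\varphi$ on $\sigma$. The semantics of~\cite{APNT} can then be stated as follows. For $k\in\{1,2,3,4\}$, we have $\varphi(\sigma)\ge k$ if and only if $\sigma$ satisfies the LTL formula $\varphi^{(k)}$, denoted $\mathrm{ltl}(5-k,\varphi)$ there. The map $\varphi\mapsto\varphi^{(k)}$ commutes with conjunction, disjunction, next, eventually, and until, and:
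\[
p^{(k)}=p,\qquad (\neg\varphi)^{(k)}=\neg\varphi^{(4)},\qquad
(\varphi\rimplies\psi)^{(k)}=\bigwedge_{l\le k}\big(\varphi^{(l)}\Rightarrow\psi^{(l)}\big).
\]
For $\rho=\alpha\rrelease\beta$ it is given by:
\begin{equation}\label{eq:release}
\begin{aligned}
\rho^{(4)}&=\alpha^{(4)}\release\beta^{(4)}, &
\rho^{(3)}&=\eventu\alpha^{(3)}\lor\eventu\always\beta^{(3)},\\
\rho^{(2)}&=\eventu\alpha^{(2)}\lor\always\eventu\beta^{(2)},\quad &
\rho^{(1)}&=\eventu\alpha^{(1)}\lor\eventu\beta^{(1)}.
\end{aligned}
\end{equation}
Finally, $\ralways\beta$ has the semantics of $\false\rrelease\beta$, and we treat it as a release. Thus $\kappa(\varphi)$ is the number of distinct release subformulae of $\varphi$.

Conjunction and disjunction compute minima and maxima. The value of $\varphi\rimplies\psi$ is $4$ if $\varphi(\sigma)\le\psi(\sigma)$, and is $\psi(\sigma)$ otherwise. The efficient fragment of~\cite{APNT} restricts only the antecedents of implications, so it contains all implication-free formulae.

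\begin{definition}[Specification]
A \emph{specification} is a map $f:\Sigma^\omega\to\{0,\dots,4\}$ such that each language $\{f\ge k\}$ is definable. It is \emph{expressed} by $\varphi$ if $f(\sigma)=\varphi(\sigma)$ for all $\sigma$, and \emph{two-valued} if it takes no value other than $0$ and $4$. Formulae are \emph{equivalent} if they express the same specification. When $f$ is understood, we write $A_k=f^{-1}(k)$.
\end{definition}

\subsection{Review of definable languages}
We use the following known results.

\begin{proposition}\label{prop:known}
\leavevmode
\begin{enumerate}
\item[(a)] Every nonempty definable language contains an ultimately periodic word \cite{PP}.
\item[(b)] Given finitely many definable languages, there are a congruence $\sim$ of finite index on $\Sigma^*$ and an $N\ge1$, with $v^N\sim v^{N+1}$ for all $v$, such that $\sim$ \emph{recognizes} each of these languages $L$. This means that $u_0u_1\cdots\in L\Leftrightarrow v_0v_1\cdots\in L$ whenever $u_i\sim v_i$ are nonempty words. Every language recognized by such a congruence is definable, and so is the set of words with a nonempty prefix in a given class~\cite{DG}.
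\item[(c)] The definable open languages are exactly those defined by formulae built from literals with $\land$, $\lor$, $\Next$, and $\until$~\cite{CMP,CGG}.
\item[(d)] If two idempotents $e,e'$ of a finite semigroup are factors of one another, then $e=st$ and $e'=ts$ for some elements $s,t$~\cite{PP}.
\end{enumerate}
\end{proposition}

By (a), an inequality between two specifications only needs to be checked on ultimately periodic words.

A \emph{congruence for $f$} is a congruence as in (b) for the four languages $\{f\ge k\}$. It recognizes every set of words $\tau$ that is described by a condition on the values $f(u\tau)$, $u\in\Sigma^*$. Hence all such sets are definable. A pair $(u,v)$ of nonempty words is \emph{linked} if $uv\sim u$ and $vv\sim v$. Every ultimately periodic word equals $uv^\omega$ for a linked pair, as one sees by replacing $(u,v)$ with $(uv^N,v^N)$.

\begin{lemma}\label{lem:transient}
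A definable language that contains no periodic word recurs in no word.
\end{lemma}
\begin{proof}
The set of words in which the language recurs is definable. If nonempty, it contains an ultimately periodic word. The suffixes of that word are periodic from some position on, and one of these lies in the language.
\end{proof}

\section{The \lowercase{r}LTL expressibility problem}\label{sec:full}
\begin{problem}
Given a specification $f$, is there an rLTL formula that expresses it?
\end{problem}

If every truth value were available as a constant, a case distinction over $A_0,\dots,A_4$ would always do. In rLTL the intermediate values must instead be produced from the word, and not every word allows this.

\subsection{Main results}
\begin{theorem}\label{thm:main}
For a specification $f$, the following are equivalent:
\begin{enumerate}
\item $f$ is expressed by an rLTL formula;
\item no periodic word has value $1$, and no eventually constant word has value $2$;
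\item $f$ is expressed by an implication-free formula $\psi$ with $\kappa(\psi)\le3$.
\end{enumerate}
If these conditions hold and the languages $\{f\ge k\}$ are given by LTL formulae of total length $\ell$, then $\psi$ can be chosen of length $\mathcal O(\ell+\card(\AP))$.
\end{theorem}

\begin{corollary}\label{cor:linear}
Every rLTL formula $\varphi$ is equivalent to an implication-free formula $\psi$ with $\kappa(\psi)\le3$ and $|\psi|=\mathcal O(|\varphi|)$.
\end{corollary}
\begin{proof}
Each subformula of $\varphi$ contributes a bounded number of subformulae to $\varphi^{(1)},\dots,\varphi^{(4)}$. Apply Theorem~\ref{thm:main} over the propositions occurring in $\varphi$.
\end{proof}

\subsection{Where do intermediate values come from?}
The next lemma traces an intermediate value back to a release, and records how the arguments of that release behave in the limit.

\begin{lemma}\label{lem:origin}
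Let $\varphi(\sigma)=k\in\{1,2,3\}$. Then $\varphi$ has a subformula $\rho=\alpha\rrelease\beta$ that takes the value $k$ on a suffix of $\sigma$ and satisfies the following.
\begin{enumerate}
\item If $k=1$, neither $\alpha^{(3)}$ nor $\beta^{(2)}$ recurs in $\sigma$. Moreover, $\sigma$ is not periodic.
\item If $k=2$, then $\alpha^{(3)}$ does not recur in $\sigma$ and $\beta^{(2)}$ does. Moreover, $\sigma$ is not eventually constant.
\item If $k=3$ and $\sigma$ is periodic, then $\alpha^{(3)}$ recurs in $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho$ be a minimal subformula that takes the value $k$ on some suffix $\tau$ of $\sigma$. Atomic propositions and negations are two-valued. The value of a conjunction, disjunction, implication, next, eventually, or until is either $4$ or the value of an argument on some suffix. Hence $\rho=\alpha\rrelease\beta$. By minimality, $\alpha^{(k)}$ and $\alpha^{(k+1)}$ agree on all suffixes of $\sigma$, and so do $\beta^{(k)}$ and $\beta^{(k+1)}$. We now use that $\tau$ satisfies $\rho^{(k)}$ and violates $\rho^{(k+1)}$.

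1) For $k=1$, the word $\tau$ satisfies $\eventu\alpha^{(2)}\lor\eventu\beta^{(2)}$ and violates $\eventu\alpha^{(2)}\lor\always\eventu\beta^{(2)}$. So $\alpha^{(2)}$, and therefore $\alpha^{(3)}$, never holds along $\tau$. Also, $\beta^{(2)}$ holds at a finite nonzero number of positions, which is impossible on a periodic word.

2) For $k=2$, the word $\tau$ satisfies $\eventu\alpha^{(2)}\lor\always\eventu\beta^{(2)}$ and violates $\eventu\alpha^{(2)}\lor\eventu\always\beta^{(2)}$. Again $\alpha^{(3)}$ never holds along $\tau$. Both $\beta^{(2)}$ and its negation recur, which is impossible on an eventually constant word.

3) For $k=3$, the word $\tau$ violates $\always\beta^{(4)}$, and hence $\always\beta^{(3)}$. If it is periodic, it also violates $\eventu\always\beta^{(3)}$. It then satisfies $\eventu\alpha^{(3)}$, and $\alpha^{(3)}$ recurs by periodicity.
\end{proof}

\subsection{A normal form}
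Given a definable language $L$, write an LTL formula for it with $\neg,\land,\lor,\Next,\until$, and dot the temporal operators. We denote the result by $\two L$. It has value $4$ on $L$ and $0$ elsewhere, and contains no implication or release. Its length is linear in that of any LTL formula we started from.

We need one source for each intermediate value. By~\eqref{eq:release}, the formula:
\[
c=\true\rrelease\false
\]
has the constant value $3$. For the value $2$, order $\Sigma$ lexicographically and let $\Delta$ be the set of words whose first letter is strictly smaller than their second. If $\AP=\{p_1,\dots,p_r\}$, then $\Delta$ is defined by $\delta_1$, where $\delta_{r+1}=\false$ and:
\[
\delta_i=(\neg p_i\land\Next p_i)\lor\big((\neg p_i\lor\Next p_i)\land\delta_{i+1}\big).
\]
No word increases strictly from some position on, and a word with only finitely many increases is eventually constant. Therefore $\ralways\two\Delta$ has value $2$ on every word that is not eventually constant. The source of the value $1$ is the set $A_1$ itself.

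\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:origin} gives $(1)\Rightarrow(2)$, and $(3)\Rightarrow(1)$ is trivial. Assume (2). Then $\ralways\two\Delta$ has value $2$ on $A_2$. By Lemma~\ref{lem:transient}, $A_1$ recurs in no word, so $\ralways\two{A_1}$ has value $1$ on $A_1$. Hence:
\[
\psi=\two{A_4}\lor\big(\two{A_3}\land c\big)\lor\big(\two{A_2}\land\ralways\two\Delta\big)\lor\big(\two{A_1}\land\ralways\two{A_1}\big)
\]
expresses $f$. It has at most three releases and the stated length.
\end{proof}

\begin{remark}
A specification can be expressed using $\ralways$ but no binary $\rrelease$ if and only if it satisfies (2) and no periodic word has value $3$. The extra condition is necessary by Lemma~\ref{lem:origin}(3). When it holds, $c$ can be replaced by $\ralways\neg\two{A_3}$, which has value $3$ on $A_3$ by Lemma~\ref{lem:transient}.
\end{remark}

\section{Why three releases?}\label{sec:kappa}
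Let $f$ be an expressible specification, and let $\kappa^*(f)$ be the least value of $\kappa(\varphi)$ over the formulae that express it. One release can supply different values on different words, so $\kappa^*(f)$ need not be the number of intermediate values of $f$. What matters is which values are required on words with a common periodic tail.

\begin{definition}[Demand and clash]
The \emph{demand} of a periodic word $\pi$ is the set $D(\pi)\subseteq\{1,2,3\}$ that contains $k\in\{1,2\}$ when $f(u\pi)=k$ for some $u\in\Sigma^*$, and contains $3$ when $f(\pi)=3$. We say that $f$ has a \emph{clash} if $f(a\pi)=3$ and $f(ua\pi)=1$ for some periodic $\pi$, some letter $a$, and some $u\in\Sigma^*$. We set $m(f)=0$ if $f$ is two-valued, $m(f)=2$ if $f$ has a clash, and $m(f)=1$ otherwise.
\end{definition}

\begin{theorem}\label{thm:kappa}
For every expressible specification $f$:
\begin{equation}\label{eq:kappa}
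\kappa^*(f)=\max\Big\{m(f),\ \max_{\pi\text{ periodic}}\card(D(\pi))\Big\},
\end{equation}
and the minimum is attained by an implication-free formula.
\end{theorem}

\begin{example}
Consider $(p\land\ralways p)\lor(q\land\ralways q)\lor(r\land c)$ and $\pi=(\{r\}\{q\})^\omega$. The values on $\{p\}\pi$, $\{q\}\pi$, and $\pi$ are $1$, $2$, and $3$. Hence $\kappa^*=3$, and the constant in Corollary~\ref{cor:linear} is optimal.

Clashes cannot be omitted from~\eqref{eq:kappa}. The specification with value $3$ on $\{q\}\emptyset^\omega$, value $1$ on $\{p\}\{q\}\emptyset^\omega$, and value $0$ elsewhere has $\kappa^*=2$, although every demand has at most one element.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
\textbf{Lower bound.} Let $\varphi$ express $f$. The same properties recur in $u\pi$ and in $\pi$, and the three recurrence patterns of Lemma~\ref{lem:origin} exclude one another. Different elements of $D(\pi)$ thus yield different releases, so $\kappa(\varphi)\ge\card(D(\pi))$. The lemma also gives $\kappa(\varphi)\ge1$ unless $f$ is two-valued.

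Suppose that $f$ has a clash and that $\rho=\alpha\rrelease\beta$ is the only release in $\varphi$. Then $\alpha$ and $\beta$ are two-valued. By Lemma~\ref{lem:origin} for $ua\pi$, neither recurs in $\pi$. Both are therefore false on all suffixes of $\pi$, where $\rho$ has value $0$. By the lemma for $a\pi$, we must have $\rho(a\pi)=3$. Since $\eventu\always\beta^{(3)}$ fails, this forces $\alpha(a\pi)=4$. Consequently, $\rho\ge3$ at every position of $ua\pi$ that lies in $ua$, and $\rho=0$ at all later positions. So $\rho$ never has value $1$ along $ua\pi$, which contradicts the lemma.

\textbf{Upper bound.} Let $n$ be the right-hand side of~\eqref{eq:kappa}. If $n=0$ we use $\two{A_4}$, and if $n=3$ we use Theorem~\ref{thm:main}.

For the other cases, associate with a pair $(X,Y)$ of definable languages the release $\two X\rrelease\two Y$. Let $T$ be definable and prefix-independent. We say that the pair \emph{supplies} $k$ on $T$ if every word in $A_k\cap T$ has a suffix on which this release has value $k$. Values on $T$ depend only on $X\cap T$ and $Y\cap T$. We may therefore choose a pair separately on each block of a finite partition into such sets $T$, and merge the choices into one pair. Suppose that we obtain in this way releases $\rho_1,\dots,\rho_n$ such that, on each block, each of $1,2,3$ is supplied by one of them. Then $f$ is expressed by:
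\[
\two{A_4}\lor\bigvee_{k=1}^3\bigvee_{i=1}^n\Big(\two{A_k}\land\reventu\big(\two{\{\rho_i=k\}}\land\rho_i\big)\Big),
\]
whose only releases are the $\rho_i$.

The pairs $g_1=(\emptyset,A_1)$, $g_2=(\emptyset,\Delta)$, and $g_3=(\Sigma^\omega,\emptyset)$ supply $1$, $2$, and $3$, respectively, on every $T$. Assume now that $A_3\cap T$ contains no periodic word. By Lemma~\ref{lem:transient}, $A_3$ recurs in no word of $T$. Every pair $(A_3,Y)$ with $Y\cap A_3=\emptyset$ has value $3$ on $A_3$, and we can choose $Y$ to supply a second value.

1) The pair $g_{23}=(A_3,\Delta\setminus A_3)$ also supplies $2$ on $T$, because it agrees with $\ralways\two\Delta$ after the last position in $A_3$.

2) If $f$ has no clash, the definable language:
\[
B=A_1\cup\{\tau\mid f(a\tau)=3\text{ and }f(ua\tau)=1\text{ for some }a\in\Sigma,\ u\in\Sigma^*\}
\]
contains no periodic word, and hence recurs in no word. Then $g_{13}=(A_3,B\setminus A_3)$ also supplies $1$ on $T$. To see this, take $\sigma\in A_1\cap T$. Let $\tau$ be the suffix that starts just after the last position of $\sigma$ in $A_3$, with $\tau=\sigma$ if there is no such position. Then $\tau\in B$ and no suffix of $\tau$ is in $A_3$, so the release has value $1$ on $\tau$.

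For $k=1,2$, let $T_k$ be the set of words that have a suffix $\tau$ with $f(u\tau)=k$ for some $u$. This set is definable, prefix-independent, and contains $A_k$. A periodic word $\pi$ lies in $T_k$ if and only if $k\in D(\pi)$.

If $n=2$, no periodic word in $T_1\cap T_2$ has value $3$. We use $g_1,g_{23}$ on $T_1\cap T_2$, we use $g_1,g_3$ on $T_1\setminus T_2$, and we use $g_2,g_3$ outside $T_1$.

If $n=1$, there is no clash, and no periodic word in $T_1\cup T_2$ has value $3$. Moreover, $T_1\cap T_2$ is empty, since otherwise it would contain an ultimately periodic word and thus a periodic one. We use $g_{13}$ on $T_1$, $g_{23}$ on $T_2$, and $g_3$ elsewhere.
\end{proof}

\section{Fragments with restricted coupling}\label{sec:fragments}
The formulae $\two L$ use negation freely. We now ask what remains when coupling is forbidden, or is allowed only between assumptions and guarantees.

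\subsection{Main results}
\begin{definition}[Uncoupled formulae and contracts]
An rLTL formula is \emph{uncoupled} if it contains no $\rimplies$ and applies $\neg$ only to atomic propositions. A \emph{contract} is a formula $\alpha\rimplies\gamma$ with $\alpha$ and $\gamma$ uncoupled.
\end{definition}

Uncoupled formulae are those obtained by dotting an LTL formula in negation normal form, which is how LTL is embedded into rLTL in~\cite[Section~4]{APNT}. An uncoupled formula $\gamma$ is equivalent to the contract $\true\rimplies\gamma$.

\begin{theorem}\label{thm:uncoupled}
An expressible specification $f$ is expressed by an uncoupled formula if and only if, for all $u,v,x,y\in\Sigma^+$ and all sufficiently large $n$:
\begin{align}
f(uv^\omega)\ge1&\ \Longrightarrow\ f(uv^nx\,y^\omega)\ge1,\tag{U1}\\
f(uv^\omega)\ge2&\ \Longrightarrow\ f\big(uv^nx\,(v^ny)^\omega\big)\ge2,\tag{U2}\\
f(uv^\omega)\ge3&\ \Longrightarrow\ f(uv^nx\,v^\omega)\ge3,\tag{U3}\\
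f(uv^\omega)\ge1&\ \Longrightarrow\ f\big(uv^nx\,(uv^ny)^\omega\big)\ge2.\tag{U4}
\end{align}
\end{theorem}

Each of the first three laws constrains a single bit. The fourth ties two bits together, although no operator of an uncoupled formula lets one bit read another. It does not follow from the other conditions.

\begin{example}
Let $a,b,e$ be distinct letters, which we also read as conjunctions of literals. Let $K$ be the set of words that begin with $ba^jz$ for some $j\ge0$ and some letter $z\ne a$ that occurs infinitely often. Let $f$ be $4$ on $K$, be $1$ on the other words beginning with $b$, and be $0$ elsewhere. Every periodic word beginning with $b$ is in $K$, so $f$ is expressible.

Each bit of $f$ is the corresponding bit of an uncoupled formula. For $\{f\ge1\}$ take $b$, and for the other three bits take $b\land\bigvee_{z\ne a}\big(\rnext(a\runtil z)\land\ralways\reventu z\big)$. Hence (U1)--(U3) hold. However, $f(ba^\omega)=f(ba^ne\,(ba^na)^\omega)=1$ for all $n$, so (U4) fails.
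\end{example}

\begin{theorem}\label{thm:contracts}
For an expressible specification $f$, the following are equivalent:
\begin{enumerate}
\item $f$ is expressed by a finite conjunction of contracts;
\item $\{f\ge1\}$ is a Boolean combination of definable open languages, and $\{f\ge2\}$ and $\{f\ge3\}$ are Boolean combinations of definable open and definable prefix-independent languages;
\item for all $u,v,w,x,y\in\Sigma^+$ and all sufficiently large $n$, the word $z=u(v^nxw^ny)^nv^n$ satisfies:
\begin{equation}\label{eq:contractlaw}
f(zv^\omega)\ge k\ \Longleftrightarrow\ f(zxw^\omega)\ge k
\end{equation}
for $k=1$ and, when $v=w$, also for $k=2$ and $k=3$.
\end{enumerate}
\end{theorem}

Condition (2) is preserved by $\land$, $\lor$, and $\rimplies$. Any nesting of these connectives over uncoupled formulae can therefore be flattened into a conjunction of contracts. Negation is different: $\neg\ralways\reventu p$ violates~\eqref{eq:contractlaw} for the one-letter words $v=\emptyset$ and $w=\{p\}$.

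\subsection{Building blocks}
We first record the shape of the bits of an uncoupled formula.

\begin{lemma}\label{lem:shape}
Let $\psi$ be uncoupled. Then $\{\psi\ge1\}$ is open. For $k\in\{2,3\}$, there is a partition of $\Sigma^\omega$ into at most $2^{\kappa(\psi)}$ definable prefix-independent sets, on each of which $\{\psi\ge k\}$ agrees with a definable open language.
\end{lemma}
\begin{proof}
The formula $\psi^{(1)}$ is built from literals with $\land,\lor,\Next,\eventu,\until$. The formulae $\psi^{(2)}$ and $\psi^{(3)}$ are built in the same way from literals and from one formula $\always\eventu\beta^{(2)}$, respectively $\eventu\always\beta^{(3)}$, per release. These formulae have the same truth value at all positions of a word. Partition $\Sigma^\omega$ according to their truth values, and replace them by constants on each block.
\end{proof}

The constructions below use $c$ and the following uncoupled formulae.

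\begin{lemma}\label{lem:blocks}
\leavevmode
\begin{enumerate}
\item[(a)] For every definable $L$ there is an uncoupled $\lambda_L$ with $\{\lambda_L=4\}=L$.
\item[(b)] For every definable prefix-independent $T$ there is an uncoupled $\mu_T$ that has value $4$ on $T$ and value at most $2$ elsewhere.
\item[(c)] The formula $d=\bigvee_{p\in\AP}(\ralways p\land\ralways\neg p)$ never exceeds $2$. If $g$ is expressible and $g(\sigma)\le2$, then $g(\sigma)\le d(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Define $L$ by an LTL formula built from literals with $\land,\lor,\Next,\until,\always$, and dot it. Such a formula exists because $\alpha\release\beta$ is LTL-equivalent to $\always\beta\lor(\beta\until(\alpha\land\beta))$.

(b) Along any word, $\lambda_T^{(3)}$ and $\lambda_T^{(4)}$ agree from some position on. This follows by induction on the formula from (a), where only the case $\ralways\beta$ needs an argument. There, $\eventu\always\beta^{(3)}$ is equivalent to $\eventu\always\beta^{(4)}$ by the induction hypothesis, and the latter agrees with $\always\beta^{(4)}$ from some position on. Hence, for $\mu_T=\ralways\lambda_T$, both $\mu_T^{(3)}$ and $\mu_T^{(4)}$ define $T$.

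(c) The value of $d$ is $0$ on constant words, $1$ on the other eventually constant words, and $2$ on all remaining words. Apply Theorem~\ref{thm:main}(2) to $g$.
\end{proof}

Once a congruence for $f$ is fixed, Proposition~\ref{prop:known}(b,c) provides for each $u\in\Sigma^+$ a two-valued uncoupled formula $o_u$ that holds exactly on the words with a nonempty prefix equivalent to $u$. We choose one such formula per class, so there are finitely many. The formula $\ralways\reventu o_u$ has value $4$ if $o_u$ recurs, value $0$ if $o_u$ never holds, and value $1$ otherwise.

\subsection{Uncoupled formulae}
\begin{proof}[Proof of Theorem~\ref{thm:uncoupled}]
\textbf{Necessity.} Fix one of the laws, and let $k$ and $l$ be the thresholds in its premise and conclusion. Write $\sigma\to_m\tau$ if $\sigma$ and $\tau$ have the same prefix of length $m$ and, in addition:
\begin{itemize}
\item for (U2), every word of length $m$ that occurs infinitely often in $\sigma$ also does so in $\tau$;
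\item for (U3), $\sigma$ and $\tau$ have a common suffix;
\item for (U4), the common prefix of length $m$ occurs infinitely often in $\tau$.
\end{itemize}
In all four cases, $\sigma\to_{m+1}\tau$ implies both $\sigma\to_m\tau$ and $\sigma_{1..}\to_m\tau_{1..}$. For each $m$ and all large $n$, the word $uv^\omega$ is related by $\to_m$ to the word in the conclusion of the law. It thus suffices to prove the following claim by induction on the uncoupled formula $\varphi$.

\emph{If $\sigma$ is ultimately periodic and $\varphi(\sigma)\ge k$, there is an $m$ such that $\sigma\to_m\tau$ implies $\varphi(\tau)\ge l$.}

For literals, take $m=1$. For $\land,\lor,\rnext,\reventu,\runtil$, the inequality $\varphi(\sigma)\ge k$ is witnessed by finitely many inequalities $\psi(\sigma_{i..})\ge k$ for arguments $\psi$ of $\varphi$. The corresponding inequalities $\psi(\tau_{i..})\ge l$ imply $\varphi(\tau)\ge l$. Induction gives a number $m'$ for each witness, and we take for $m$ the largest of the numbers $i+m'$. The same argument covers a release $\alpha\rrelease\beta$ when $\sigma$ satisfies $\eventu\alpha^{(k)}$, because $l\le3$. It remains to consider the second disjuncts in~\eqref{eq:release}.

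1) For (U1), the disjunct $\eventu\beta^{(1)}$ again has a finite witness.

2) For (U2), $\sigma$ has finitely many distinct suffixes, so a single suffix $\sigma'$ with $\beta(\sigma')\ge2$ starts at infinitely many positions. Let $m$ be the number for $\beta$ and $\sigma'$. If $\sigma\to_m\tau$, the prefix of length $m$ of $\sigma'$ occurs infinitely often in $\tau$. Each suffix $\tau'$ starting at such an occurrence satisfies $\sigma'\to_m\tau'$. Hence $\beta^{(2)}$ recurs in $\tau$.

3) For (U3), the disjunct $\eventu\always\beta^{(3)}$ passes from $\sigma$ to $\tau$ through the common suffix.

4) For (U4), choose $i$ with $\beta(\sigma_{i..})\ge1$, let $m'$ be the number for $\beta$ and $\sigma_{i..}$, and put $m=i+m'$. If $\sigma\to_m\tau$, the prefix of length $m'$ of $\sigma_{i..}$ occurs infinitely often in $\tau$. Each suffix $\tau'$ starting at such an occurrence satisfies $\sigma_{i..}\to_{m'}\tau'$. Hence $\beta^{(2)}$ recurs in $\tau$.

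\textbf{Sufficiency.} Fix a congruence for $f$. Let $(u,v)$ be linked with $k=f(uv^\omega)\ge1$, and set:
\[
T=\{\tau\mid f(ux\tau')\ge3\text{ for all }x\in\Sigma^+\text{ and all suffixes }\tau'\text{ of }\tau\}.
\]
This language is definable and prefix-independent. Since $uv^n\sim u$, law (U3) shows that $v^\omega\in T$ if $k\ge3$, and then $uv^\omega\in T$. Let $\tau$ be an ultimately periodic word satisfying $o_u$, with prefix $u'\sim u$. We have:
\begin{enumerate}
\item[(i)] $f(\tau)\ge1$;
\item[(ii)] $f(\tau)\ge2$ if $k\ge2$ and $o_v$ recurs in $\tau$;
\item[(iii)] $f(\tau)\ge3$ if $\tau\in T$;
\item[(iv)] $f(\tau)\ge2$ if $o_u$ recurs in $\tau$.
\end{enumerate}
For (i), write $\tau=u'xy^\omega$ and apply (U1). For (ii), choose a periodic suffix of $\tau$ that satisfies $o_v$ and starts at least one letter after the end of $u'$. Taking a long enough period gives $\tau=u'x(v'y)^\omega$ with $x,y$ nonempty and $v'\sim v\sim v^n$, so (U2) applies. Item (iv) follows from (U4) in the same way, and (iii) follows from the definition of $T$.

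Now define the uncoupled formula:
\[
\theta_{u,v}=\begin{cases}
o_u\land\ralways o_u\land d&\text{if }k=1,\\
o_u\land\ralways o_v\land d&\text{if }k=2,\\
o_u\land\ralways\reventu o_v\land\mu_T\land c&\text{if }k=3,\\
o_u\land\ralways\reventu o_v\land\mu_T\land\lambda_{A_4}&\text{if }k=4.
\end{cases}
\]
By Lemma~\ref{lem:blocks}, every conjunct has value at least $k$ on $uv^\omega$. We check that $\theta_{u,v}(\tau)\ge j$ implies $f(\tau)\ge j$ for ultimately periodic $\tau$. For $j=1$ this is (i). For $j=2$ it is (iv) if $k=1$, and (ii) otherwise. The case $j=3$ requires $k\ge3$ and $\tau\in T$, so (iii) applies. The case $j=4$ requires $k=4$ and $\tau\in A_4$.

The formula $\theta_{u,v}$ depends only on the classes of $u$ and $v$. The disjunction of these finitely many formulae agrees with $f$ on ultimately periodic words, and hence everywhere.
\end{proof}

Without coupling, the parameter $\kappa$ no longer collapses.

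\begin{proposition}\label{prop:strict}
For every $r\ge1$ there is an uncoupled formula $\varphi_r$ over one proposition such that $\kappa(\varphi_r)=r$ and every equivalent uncoupled formula $\psi$ has $\kappa(\psi)\ge r$.
\end{proposition}
\begin{proof}
Let $\beta_i$ be the formula built from literals, $\land$, and $\rnext$ stating that the word begins with $\{p\}\emptyset^i\{p\}$, and put $\varphi_r=\bigvee_{i=1}^r(\rnext^ip\land\ralways\reventu\beta_i)$. For $I\subseteq\{1,\dots,r\}$, let $\pi_I=\big(\{p\}\prod_{i\in I}(\emptyset^i\{p\})\big)^\omega$, in which $\beta_i$ recurs exactly for $i\in I$.

On the set $\Sigma^*\pi_I$, the language $\{\varphi_r\ge3\}$ agrees with the open and closed set $K_I$ defined by $\bigvee_{i\in I}\Next^ip$. It also agrees there with one of the at most $2^{\kappa(\psi)}$ open sets of Lemma~\ref{lem:shape}. Since $\Sigma^*\pi_I$ is dense, the closure of that open set is $K_I$. The $2^r$ sets $K_I$ are distinct, so $2^{\kappa(\psi)}\ge2^r$.
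\end{proof}

\subsection{Conjunctions of contracts}
We first extract from~\eqref{eq:contractlaw} the fact that the construction needs.

\begin{lemma}\label{lem:similar}
Let $f$ satisfy condition (3) of Theorem~\ref{thm:contracts}, and fix a congruence for $f$. Let $\sigma=uv^\omega$ and $\sigma'=u'v'^\omega$, where both pairs are linked. Suppose that $\sigma$ satisfies $o_{u'}$ and $\sigma'$ satisfies $o_u$.
\begin{enumerate}
\item[(a)] $f(\sigma)=0$ if and only if $f(\sigma')=0$.
\item[(b)] If, in addition, $o_{v'}$ recurs in $\sigma$ and $o_v$ recurs in $\sigma'$, then $\min\{f(\sigma),3\}=\min\{f(\sigma'),3\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Extend a prefix of $\sigma$ equivalent to $u'$ to a longer prefix of the form $uv^j$. This gives a nonempty $y$ with $u'y\sim u$. Symmetrically, there is a nonempty $x$ with $ux\sim u'$. For $w=v'$ we obtain $uv^nxw^ny\sim u$, and hence $z\sim u$ and $zx\sim u'$. So~\eqref{eq:contractlaw} for $k=1$ is the claim.

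(b) The classes of $v$ and $v'$ are idempotents that are factors of one another. By Proposition~\ref{prop:known}(d), there are nonempty $s,t$ with $v\sim st$ and $v'\sim ts$. Put $u''=u'tv$. Then:
\[
f(\sigma')=f\big(u'(ts)^\omega\big)=f\big(u't(st)^\omega\big)=f(u''v^\omega).
\]
Moreover, $u''v\sim u''$, $u(xtv)\sim u''$, and $u''(sy)\sim u'v'v'y\sim u$. Apply~\eqref{eq:contractlaw} with $w=v$ and with $xtv$ and $sy$ in place of $x$ and $y$. As in (a), it compares $f(uv^\omega)$ with $f(u''v^\omega)$, now for $k=1,2,3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contracts}]
$(1)\Rightarrow(2)$. The language $\{f\ge k\}$ is a Boolean combination of languages $\{\psi\ge l\}$ with $\psi$ uncoupled and $l\le k$. Apply Lemma~\ref{lem:shape}.

$(2)\Rightarrow(3)$. If $v=w$, no prefix-independent language separates the two words in~\eqref{eq:contractlaw}. It remains to show that, for large $n$, a definable open language $O$ does not separate them. Take a congruence recognizing $O$, and let $n\ge N$. If $zv^\omega\in O$, then $zv^j\Sigma^\omega\subseteq O$ for some $j$. Since $zv^j\sim z$, we get $zxw^\omega\in O$. If $zxw^\omega\in O$, then in the same way $zxw^n\Sigma^\omega\subseteq O$. Since $zxw^nyv^n=u(v^nxw^ny)^{n+1}v^n\sim z$, we get $zv^\omega\in O$.

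$(3)\Rightarrow(1)$. Fix a congruence for $f$. For every linked pair $(u,v)$ with $k=f(\sigma)\le3$, where $\sigma=uv^\omega$, we construct a contract $\eta$ such that $\eta(\sigma)\le k$ and $\eta\ge f$ on ultimately periodic words. Only finitely many different contracts arise, so their conjunction expresses $f$. Define:
\[
\alpha=o_u\land\ralways\reventu o_v,\qquad
\gamma_0=\bigvee_{o_w\text{ fails on }\sigma}o_w,\qquad
\gamma_1=\gamma_0\lor\bigvee_{o_w\text{ does not recur in }\sigma}\ralways\reventu o_w.
\]
The formulae $\alpha$ and $\gamma_1$ take values in $\{0,1,4\}$, and $\alpha(\sigma)=4$, $\gamma_0(\sigma)=0$, $\gamma_1(\sigma)\le1$. For every ultimately periodic $\tau$, Lemma~\ref{lem:similar} gives:
\begin{align}
o_u(\tau)=4\text{ and }\gamma_0(\tau)=0&\ \Longrightarrow\ \big(f(\tau)=0\Leftrightarrow k=0\big),\label{eq:sim0}\\
\alpha(\tau)=4\text{ and }\gamma_1(\tau)<4&\ \Longrightarrow\ \min\{f(\tau),3\}=k.\label{eq:sim1}
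\end{align}
In each case below, $\eta(\sigma)\le k$ is immediate, and we check that $\eta(\tau)\ge f(\tau)$ whenever $\eta(\tau)<4$.

1) If $k=0$, take $\eta=o_u\rimplies\gamma_0$. If $\eta(\tau)<4$, then $f(\tau)=0$ by~\eqref{eq:sim0}.

2) If $k=1$, take $\eta=\alpha\rimplies\gamma_1$. We first show that $o_u$ does not recur in $\sigma$. Otherwise $v\sim sut\sim suvt$ for some $s,t\in\Sigma^*$. Iterating gives $v\sim(su)^Nvt^N$, and therefore $su\sim suv\sim(su)^{N+1}vt^N\sim v$. The periodic word $(us)^\omega=u(su)^\omega$ would then have value $1$, contrary to Theorem~\ref{thm:main}.

Thus $\ralways\reventu o_u$ is a disjunct of $\gamma_1$, and $\gamma_1\ge1$ wherever $\alpha\ge1$. So $\eta(\tau)<4$ forces $\alpha(\tau)=4$ and $\eta(\tau)=\gamma_1(\tau)=1$. By~\eqref{eq:sim1}, $f(\tau)=1$.

3) If $k=2$, take $\eta=\alpha\rimplies(\gamma_1\lor d)$. By Lemma~\ref{lem:blocks}(c), $\alpha(\tau)\le1$ implies $\alpha(\tau)\le d(\tau)$. So $\eta(\tau)<4$ forces $\alpha(\tau)=4$ and $\gamma_1(\tau)<4$. Then $f(\tau)=2$ by~\eqref{eq:sim1}, and $\eta(\tau)\ge d(\tau)=2$ by Lemma~\ref{lem:blocks}(c).

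4) If $k=3$, take $\eta=\true\rimplies(\lambda_{A_4}\lor c)$, which has value $4$ on $A_4$ and value $3$ elsewhere.
\end{proof}

\section{Decision procedures}\label{sec:decide}
The congruences used above can be large, but the criteria themselves mention only a few ultimately periodic words. They can therefore be tested without computing a congruence.

\begin{theorem}\label{thm:pspace}
Let a specification $f$ be given by $\AP$ and either four LTL formulae or an rLTL formula. In polynomial space, one can decide whether $f$ is expressible and, if so, compute $\kappa^*(f)$. Each of the following properties is PSPACE-complete, already for rLTL input: $\kappa^*(f)=0$; $f$ is expressed by an uncoupled formula; $f$ is expressed by a conjunction of contracts.
\end{theorem}

The proof, given in Appendix~\ref{app:pspace}, replaces ``sufficiently large $n$'' by a linear bound and then guesses the words in each criterion letter by letter.

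\section{Case studies}\label{sec:cases}
We apply the results, by hand, to three specifications considered in~\cite{APNT}.

\subsection{Case study 1: The wheel brake system}
The requirement has the form $\ralways p\rimplies\ralways q$. Its value is $4$ on $\emptyset^\omega$ and $0$ on $\emptyset^n\{p\}^\omega$ for every $n$. It violates (U1), so this contract has no uncoupled equivalent. Its implication can nevertheless be removed, since it is equivalent to $\two{A_4}\lor\ralways q$. It is not two-valued, so $\kappa^*=1$.

\subsection{Case study 2: Robust GR(1)}
The contract:
\[
\bigwedge_{i\in I}\ralways\reventu p_i\rimplies\bigwedge_{j\in J}\ralways\reventu q_j
\]
contains one release for each assumption and each guarantee. Its values lie in $\{0,1,4\}$, so it has no clash and all demands are contained in $\{1\}$. By Theorem~\ref{thm:kappa}, one release suffices for all $I$ and $J$.

\subsection{Case study 3: The dining philosophers}
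Dotting the specification of the scalability study in~\cite{APNT}, in the form in which it is first written, gives:
\[
\Big(\bigwedge_{i=1}^n(\ralways\reventu\,\mathit{ready}_i\rimplies\ralways\reventu\,\mathit{eat}_i)\Big)\rimplies\mathit{eat}_0 .
\]
This formula lies outside the efficient fragment, and in~\cite{APNT} the inner implications are turned into disjunctions before dotting. The two dotted formulae are not equivalent: on $\{\mathit{ready}_1\}\emptyset^\omega$, the one above has value $4$ and the rewritten one has value $0$. Corollary~\ref{cor:linear} gives a way into the fragment that preserves all values. In this instance both formulae have $\kappa=2n$ but $\kappa^*=0$, because an implication with a two-valued consequent is two-valued.

\section{Conclusion}\label{sec:conclusion}
A designer can prescribe any chain of four LTL properties as the bits of an rLTL formula, subject to one condition on periodic words and one on eventually constant words. Every such chain is realized in the efficient fragment with at most three releases. Restricting the coupling between bits gives two strictly smaller classes, the uncoupled formulae and the conjunctions of contracts, and membership in each is PSPACE-complete. We leave open how large the formulae in these two classes must be, and whether the least $\kappa$ among equivalent uncoupled formulae can be computed.

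\appendix
\section{Proof of Theorem~\ref{thm:pspace}}\label{app:pspace}
\begin{proof}
Write the four LTL formulae with $\neg,\land,\lor,\Next,\until$. Let $\Gamma$ be the set of their subformulae and $M=\card(\Gamma)$, which is linear in the input. We use the standard generalized B\"uchi automaton whose states are the consistent truth assignments to $\Gamma$~\cite[Section~5.2]{BK}, with all states initial. It has at most $M$ accepting sets, and its transitions can be checked in polynomial time. Every word $\sigma$ has exactly one accepting run, whose $i$-th state lists the formulae of $\Gamma$ that hold on $\sigma_{i..}$. In particular, the first state determines $f(\sigma)$.

\textbf{Bounding the exponent.} We recall a form of the stuttering principle (see~\cite{KS}): for $\chi\in\Gamma$, the truth value $b_n$ of $\chi$ on $v^n\sigma$ is the same for all $n\ge|\chi|$. This is clear for atomic propositions. For compound $\chi$ and $n\ge|\chi|$, induction shows that the truth values of the proper subformulae on $v^{n-1}\sigma$ do not depend on $n$. Hence their truth values at positions $0,\dots,|v|$ of $v^n\sigma$ do not depend on $n$ either. This settles the connectives and next. For until, we get $b_n=g(b_{n-1})$ with a fixed map $g$ that is constant or the identity, so $b_{n+1}=g(g(b_{n-1}))=b_n$.

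Consequently, inserting further copies of $v$ in front of blocks $v^M$, at finitely or infinitely many places, inserts loops into the accepting run. The run stays accepting and keeps its first state. Each word in (U1)--(U4) and in~\eqref{eq:contractlaw} therefore has the same value for all $n\ge M$. For the nested powers in $z$, raise first the outer exponent and then the inner ones. We may thus fix $n=M$.

\textbf{Guessing the words.} Consider a violation of Theorem~\ref{thm:main}(2), the occurrence of an intermediate value, a demand containing a given set, a clash, or a violation of one of the laws. Each is a disjunction of a bounded number of statements of the following form:

\emph{There are nonempty words for at most five variables, some of which may be restricted to single letters, such that at most three given words $st^\omega$ have prescribed values.}

Here $s$ and $t$ are products of $\mathcal O(M^2)$ variables. In the definition of demand, $u$ can be made nonempty by unrolling $\pi$ once.

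To check such a statement, guess a state at each boundary between occurrences of variables in each product $st$, with the same state at both ends of $t$. Then guess the word for each variable one letter at a time, advancing the runs on all its occurrences simultaneously and recording the accepting sets visited. Accept if all runs end in the guessed states, every loop $t$ visits all accepting sets, and the first states give the prescribed values.

A successful computation exhibits accepting runs, so the procedure is sound. It is complete because the accepting run on $st^\omega$ repeats with each copy of $t$. It uses polynomial space, and all the upper bounds follow from Savitch's theorem.

\textbf{Hardness.} We reduce from unsatisfiability of an LTL formula $\chi$, which is PSPACE-complete~\cite{SC}. Identify $\chi$ with its set of models. The formula $\two\chi\land c$ has $\kappa^*=0$ exactly when $\chi$ is unsatisfiable.

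For the other two properties, take a fresh proposition $q$ and the formula $\two{\chi\land\always\eventu q}$. If $\chi$ is unsatisfiable, this formula is equivalent to $\false$, which is uncoupled and equivalent to a contract. Otherwise, $\chi$ has a model $uv^\omega$ with $u,v$ nonempty in which $q$ never holds. Let $w$ be $v$ with $q$ added to every letter, and let $x=y=v$. Then $zv^\omega$ has value $0$ and $zxw^\omega$ has value $4$ for every $n$. By Theorem~\ref{thm:contracts}, the formula is not equivalent to a conjunction of contracts, and hence not to an uncoupled formula.
\end{proof}

\end{document}
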